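# Asymptotic analysis of N loss systems in series as the buffer size and N increase to infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical exponential stations in series, each with $n$ places, in which a customer who meets a full station is lost. The input is a renewal process with bounded coefficient of variation and load bounded away from zero. As $n,N\to\infty$ with $\log N=O(n)$, we find the end-to-end loss probability with remainder $o(1/n)$. At load 1, if $\log N=o(\sqrt n)$, it equals $(\log N+\log\log N+o(1))/n$ for every such input. The formula determines, to within one place, the buffer size that a long line needs for a fixed attainable loss target. For continuous service distributions, under third moment conditions, the same critical law holds with the service variance as a factor, when first $n$ and then $N$ tends to infinity.

## 1. Introduction

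Consider $N$ single-server stations connected in series. Each station has $n$ places, one of them at the server, and its service times are exponential with mean 1. Customers come to the first station in a stationary renewal process with positive interarrival times. Its rate, which is also the load, is denoted by $\rho$, and $b$ denotes $\rho^2$ times the second moment of the interarrival time. A served customer moves at once to the next station and is lost if that station is full. If $\theta_k$ is the stationary departure rate of station $k$, then the end-to-end loss probability is
$$p_{n,N}=1-\theta_N/\rho .$$

For $N=1$ this is the $GI/M/1/n$ system. Miyazawa's representation [11], in the form used by Abramov [1], reads
$$p_{n,1}=\frac1{\pi_n},\qquad \sum_{j\ge0}\pi_jz^j=\frac{\varphi(z)}{\varphi(z)-z},\tag{1.1}$$
where $\varphi$ is the generating function of the number of potential service completions in one interarrival time. Choi, Kim and Wee [5] proved that $np_{n,1}\to b/2$ when $\rho=1$. Abramov [1] derived this from Tauberian theorems, estimated the remainder, and treated loads close to 1. For Poisson input of rate $v<1$, the rate of losses is
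$$\ell(v)=\Big(\sum_{j=1}^{n+1}v^{-j}\Big)^{-1}=\frac{(1-v)v^{n+1}}{1-v^{n+1}}.\tag{1.2}$$

The output of a station is in general not a renewal process, so (1.1) cannot be iterated. A customary approximation treats every internal stream as Poisson and puts $\theta_k\approx\theta_{k-1}-\ell(\theta_{k-1})$. With infinite buffers, streams do converge weakly to a Poisson process along the line (Mountford and Prabhakar [13]). This does not justify the approximation. Losses are rare events, and $\ell(v)$ changes by a constant factor when $v$ changes by $1/n$.

For $N\ge5$ let $\sigma$ be the least positive root of
$$Nn(1-\sigma)\sigma^n=1.\tag{1.3}$$
We prove that
$$p_{n,N}=1-\big[1+(\rho/\sigma)^n\big]^{-1/n}+o(1/n)$$
as $n,N\to\infty$ with $\log N=O(n)$, provided $b$ is bounded and $\rho$ is bounded away from zero.

Our approach attaches a random local rate to an arbitrary stream, and shows that losses occur asymptotically at least as fast as for a Poisson stream of that rate. This bounds the throughput from above. A coupling with a gradually thinned Poisson stream bounds it from below. Representation (1.1) then carries the result from Poisson to renewal input.

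For further one-station results see Abramov [2] and Whitt [17]. For long lines with losses and buffers of fixed size see Momčilović and Squillante [12] and Choi and Momčilović [6]. For lines with blocking or feedback see Martin [10] and Vellambi et al. [15].

The problem comes from communication networks. A packet crosses many buffers, and a loss requirement applies to its whole route.

## 2. Auxiliary results. Comparison of streams

In this section and in the proof of Theorem 3.1, $n,N\to\infty$ with $\log N=O(n)$, and $c$ denotes positive constants. Put $x=n(1-\sigma)$. We have $\sigma^{-n}=Nx$ and $1/2\le x\le n$. Hence $\sigma$ is bounded away from zero, $x\to\infty$, and $\log N$ has the order of $x$. For $v=\sigma+O(\sqrt x/n)$,
$$1-v\sim\frac xn,\qquad v^n=N^{-1+o(1)},\qquad \ell(v)\sim\frac{v^{n+1}}{nN\sigma^n}.\tag{2.1}$$
All Poisson inputs used for comparison have rates of this form. Estimates are uniform in these rates and in the station numbers. Set
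$$\delta=\frac1{nx},\quad K=\lceil x^{10}\rceil,\quad M=\lceil x^{11}\rceil,\quad R=\lceil x^{18}\rceil,$$
$$h=Mn^2,\quad w=\lceil x\rceil h,\quad W=(0,w],\quad J=(3h,w].$$
The length of $J$ is asymptotic to $w$.

An event is *rare* if its probability is at most $N^{-1-c}$. A statement holds *typically* if it holds outside a rare event. A union of $N^{o(1)}$ rare events is rare. If $H$ is rare and $\|Y\|_p\le nN^{o(1)}$ for every fixed $p$, then Hölder's inequality with large $p$ gives
$$\mathsf E[\,|Y|;H]\le nN^{-1-c}.\tag{2.2}$$
This is smaller than $w\ell(v)=nN^{-1+o(1)}$ by a power of $N$.

A *stream* is a stationary ergodic simple point process on the real line, regarded as a set. We write $|A|$ for its rate and $A(I)$ for its number of points in $I$. All streams are jointly stationary.

Station $i$ has a *clock* $S_i$, a Poisson stream of rate 1. At each point of the clock one customer, if there is any, departs. The clocks are independent, and a stream entering a station is independent of the clocks of that and all later stations. Stationary versions are obtained by starting empty in the remote past. The output of station $k$ of the original line is $A_k$. Note that $A_k\subset S_k$ and $\theta_k<1$ for $k\ge1$.

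We also use *unlimited* stations, which have infinite capacity. By $\Phi_rA$ we denote the output of $r$ unlimited stations fed by $A$. They use the clocks that follow the place where $A$ enters. If $B$ is Poisson of rate $v$, then so is $\Phi_rB$, and at a fixed time the queue lengths are independent with $\mathsf P(Q\ge j)=v^j$ [8]. The *virtual losses of $B$ at station $i$* are the losses of a station with capacity $n$, the $i$th clock and input $\Phi_{i-1}B$. They have rate $\ell(v)$.

Take two stations with the same clock, and suppose that at some moment the first queue is not longer than the second. Suppose that afterwards the first input is contained in the second, and the first queue does not exceed the capacity of the second station. Checking one event at a time gives the following *ordering*:

- the queues stay ordered;
- the first output is contained in the second;
- if both capacities are $n$, the first set of losses is contained in the second.

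In particular, if $A\subset B$ and $B$ is Poisson, the losses of a line fed by $A$ are contained in the virtual losses of $B$. For any line $\Psi$, comparison with the input $A\cap A'$ and conservation of customers give
$$|\Psi A\setminus\Psi A'|\le|A\setminus A'|,\qquad |A|-|\Psi A|\le|A'|-|\Psi A'|+|A\setminus A'|.\tag{2.3}$$

Call a line *drained* if each of its stations is empty at some moment of every interval $[jn^2,(j+1)n^2]\subset[0,w]$. A line whose queues lie below those of a drained line is drained.

**Lemma 2.1.** *Consider two lines of at most $M$ stations, with the same clocks and with inputs $A$ and $A'$. Let $s\le t$ be multiples of $n^2$ in $[0,w-h]$.*

*(a) Let the first line be drained, and let none of its queues exceed the corresponding capacity of the second line during $[0,w]$. If $A\subset A'$ on $(s,w]$, then the ordering holds at every station on $(s+h,w]$.*

*(b) Let $A\subset A'$ everywhere, and let the second line be unlimited and drained. If $\Delta$ is the difference of the outputs and $L$ counts all losses of the first line, then*
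$$\Delta(s+h,w]\le(A'\setminus A)(s,w]+L(s,w],\qquad \Delta(s,t+h]\ge(A'\setminus A)(s,t].$$

**Proof.** Choose $s\le s_1\le s_2\le\dots\le s+h$ such that station $i$ of the drained line is empty at $s_i$. Induction gives (a) at station $i$ on $(s_i,w]$.

For (b), let $\Delta_i$ and $q_i\ge0$ be the differences of the outputs and of the queues at station $i$, and let $L_i$ count its losses. The increments of $q_i$ are those of $\Delta_{i-1}+L_i-\Delta_i$, and $q_i(s_i)=0$. Hence $\Delta_i(s_i,w]\le\Delta_{i-1}(s_i,w]+L_i(s_i,w]$, which gives the first inequality. Choosing the $s_i$ in $[t,t+h]$ instead gives $\Delta_i(s,s_i]\ge\Delta_{i-1}(s,s_i]$, and hence the second. ∎

We use Bennett's inequality in the following form. Let $X$ be a centered Poisson process, or a centered difference of two independent ones, with $\operatorname{Var}X(T)\le s$. Then
$$\mathsf P\Big(\sup_{t\le T}|X(t)|\ge a\Big)\le2\exp\Big\{-\frac a2\log\Big(1+\frac as\Big)\Big\}.\tag{2.4}$$

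**Lemma 2.2.** *Let a Poisson stream $B$ of rate $v$ feed $M$ unlimited stations.*

*(a) Its virtual losses $L$ at any station satisfy $\mathsf E\exp\{L(W)/(3n)\}\le3$.*

*(b) Typically the line is drained, at most one of its queues reaches $n$ during $[0,w]$, and the total number of virtual losses in $W$ is at most $nx^2$.*

**Proof.** (a) Define $\psi(0)=0$ and $\psi(q+1)-\psi(q)=\ell(v)\sum_{j=1}^{q+1}v^{-j}$. By (1.2), $\psi(n+1)-\psi(n)=1$ and $\psi(n)\le n$. Put $e^\kappa=1+1/(n+\psi(n))$, so that $\kappa\ge1/(3n)$.

Let $Q$ be the content of the station of capacity $n$. The process $Y_t=(n+\psi(Q(t)))e^{\kappa L(0,t]}$ has drift $\ell(v)e^{\kappa L(0,t]}\le\ell(v)Y_t/n$ in every state. Therefore $\mathsf Ee^{\kappa L(W)}\le2e^{w\ell(v)/n}\le3$.

(b) A queue can stay nonempty for time $n^2$ only if its initial content plus its arrivals exceeds the number of clock points. Chernoff's bound with base $v^{-1/2}$ bounds this probability by $2\exp\{-n^2(1-\sqrt v)^2\}\le2e^{-cx^2}$. So the line is typically drained. The last assertion follows from (a) and the second assertion, which we now prove.

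Fix $\varepsilon\in(0,1/2]$ and put $m=\lceil(1-\varepsilon)n\rceil$. Cover $[0,w]$ by a grid of mesh $n^2/x^4$, which has $N^{o(1)}$ points. By (2.4) and $n\ge x$, the difference of the input and the clock of a station oscillates by more than $\varepsilon n$ in a given cell with probability at most $2e^{-cx\log x}$. Typically, then, a queue that reaches $n$ is at least $m$ at the next grid point. It suffices to show that $\{Q_i(s)\ge m,\ Q_j(t)\ge m\}$ is rare for all $i<j$ and all $s,t$.

Put
$$g_1=\mathsf P(Q_i(s)\ge m\mid\Phi_iB),\qquad g_2=\mathsf P(Q_j(t)\ge m\mid\Phi_{j-1}B).$$
By independence of the later clocks, the probability in question is $\mathsf Eg_1g_2$. Time reversal of the $M/M/1$ queue interchanges arrivals and departures, so $g_1$ and $g_2$ have the same law. Hence
$$\mathsf Eg_1g_2\le\mathsf Eg_2^2=\mathsf P\Big(\sup_{t\ge0}[B(t)-S(t)]\ge m,\ \sup_{t\ge0}[B(t)-S'(t)]\ge m\Big),$$
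where $B,S,S'$ are independent Poisson counting processes of rates $v,1,1$.

The first of these two events has probability $v^m$. Conditionally on it, $B$ and $S$ have rates $1$ and $v$ until the time $T$ at which $B-S$ hits $m$, and their original rates afterwards. The second event then requires one of three things:

- $T>2m/(1-v)$;
- the walk $B-S'$, which is driftless before $T$, reaches $m/2$ by time $\min\{T,2m/(1-v)\}$;
- after $T$, the walk $B-S'$ rises $m/2$ above its value at $T$.

By (2.4) the first two have probability $O(e^{-cx})$, and the third has probability at most $v^{m/2}\le e^{-cx}$. Here $c$ does not depend on $\varepsilon$. Thus $\mathsf Eg_2^2\le N^{-1+\varepsilon+o(1)}e^{-cx}$, and a small $\varepsilon$ completes the proof. ∎

For a line of $r$ unlimited stations put
$$\Pi(s,t)=\min_{s=s_0\le\dots\le s_r=t}\ \sum_{i=1}^rS_i(s_{i-1},s_i].$$
Iterating the reflection formula for one queue gives, in terms of counting functions,
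$$\Phi_rA(t)=\min_{s\le t}\,[A(s)+\Pi(s,t)].\tag{2.5}$$
Let $Z_A(t)$ be the least minimizer. It exists when $A$ has asymptotic rate less than 1. Taking coordinatewise minima and maxima of two optimal sequences $(s_i)$ shows that
$$\Pi(s,t)+\Pi(s',t')\le\Pi(s,t')+\Pi(s',t),\qquad s\le s'\le t\le t'.$$
It follows that $Z_A$ is nondecreasing. Also, if $t\le t'$ and $s=Z_{A'}(t')\le s'=Z_A(t)$, then
$$\Phi_rA(t,t']\le\Pi(s',t')-\Pi(s',t)\le\Pi(s,t')-\Pi(s,t)\le\Phi_rA'(t,t'].$$
Applying this to all subintervals gives the comparison principle of last-passage percolation (cf. [3], [4]):
$$Z_{A'}(t')\le Z_A(t)\quad\Longrightarrow\quad\Phi_rA\subset\Phi_rA'\ \text{ on }(t,t'].\tag{2.6}$$

Say that a set $A$, not necessarily stationary, is *close* to $B$ if $|A(I)-B(I)|\le nx^3$ for all bounded intervals $I$. Put $\gamma_r(v)=r/(1-v)^2$. By (2.1),
$$\gamma_r(v+\delta)-\gamma_r(v)\sim2rn^2x^{-4}.\tag{2.7}$$

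**Lemma 2.3.** *Let $B$ be Poisson of rate $v$, let $r\ge K$, and fix $t$. Typically all sets $A$ close to $B$ satisfy*
$$\gamma_r(v-\delta)\le t-Z_A(t)\le\gamma_r(v+\delta).$$

**Proof.** The total content of the line at time $t$ is $\Sigma_A=\max_s[A(s,t]-\Pi(s,t)]$, and the maximum is attained at $Z=Z_A(t)$. Add an independent Poisson stream $H^+$ of rate $\delta$ to $B$, obtaining $B^+$. Remove from $B$, by independent thinning, a stream $H^-$ of rate $\delta$, obtaining $B^-$. Testing the maxima for $B^\pm$ at $s=Z$ gives
$$H^+(Z,t]\le\Sigma_{B^+}-\Sigma_B+2nx^3,\qquad H^-(Z,t]\ge\Sigma_B-\Sigma_{B^-}-2nx^3.\tag{2.8}$$

Put $D=rnx^{-5}$, so that $nx^3=o(D)$. Since $\mathsf E\Sigma_B=rv/(1-v)$,
$$\delta\gamma_r(v+\delta)-\mathsf E(\Sigma_{B^+}-\Sigma_B)\sim D,\qquad \mathsf E(\Sigma_B-\Sigma_{B^-})-\delta\gamma_r(v-\delta)\sim D.$$
Each of $\Sigma_B,\Sigma_{B^\pm}$ is a sum of $r$ independent geometric variables with mean $O(n/x)$. By Bernstein's inequality it deviates from its mean by $D/5$ with probability at most $2e^{-crx^{-8}}\le2e^{-cx^2}$. By (2.4), the bound $2e^{-cx^2}$ also holds for such a deviation of $H^\pm(t-\gamma_r(v\pm\delta),t]$. Outside these five events, (2.8) forces the assertion. ∎

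**Lemma 2.4.** *Let $B,B'$ be Poisson streams, possibly dependent, of rates $v$ and $v'\ge v+3\delta$, and let $r\ge K$. Typically $\Phi_rA\subset\Phi_rA'$ on $W$ for all $A$ close to $B$ and all $A'$ close to $B'$.*

**Proof.** Apply Lemma 2.3 at all multiples $t$ of $n^2$ in $[0,w]$. By (2.7),
$$Z_{A'}(t+n^2)\le t+n^2-\gamma_r(v+2\delta)\le t-\gamma_r(v+\delta)\le Z_A(t).$$
Now use (2.6). ∎

The next lemma defines the local rate. It needs no assumption on the input of the line beyond stationarity and ergodicity.

**Lemma 2.5.** *Suppose that*
$$k>R,\qquad\theta_{k-R}-\theta_k\le n/(x^2w).\tag{2.9}$$
*Then there are a random variable $V$, an event $\Gamma$ with $\mathsf P(\Gamma^c)\le2x^{-2}$, and Poisson streams $B_v$ of rates $v$, all independent of the clocks after station $k$, with the following property. For each $v$, typically on $\Gamma$,*
$$V\le v-2\delta\ \Rightarrow\ A_k\subset B_v\text{ on }W,\qquad V\ge v+2\delta\ \Rightarrow\ (B_v\setminus A_k)(W)\le n.$$

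**Proof.** Pass $A=A_{k-R}$ through $R$ unlimited stations and write $Z=Z_A$. Define $V\in[-\infty,1)$ by $\gamma_R(V)=-Z(0)$, and put
$$\Gamma=\{Z(w)-Z(0)\le x^2w\}\cap\{(\Phi_RA\setminus A_k)(W)\le n\}.$$
The process $Z(t)-t$ is stationary and finite, and $Z$ is nondecreasing. The ergodic theorem therefore gives $\mathsf E[Z(w)-Z(0)]=w$. Also, $A_k\subset\Phi_RA$, and their difference has rate $\theta_{k-R}-\theta_k$. Markov's inequality gives the bound on $\mathsf P(\Gamma^c)$.

Let $B_v=\Phi_RF$, where $F$ is an independent Poisson stream of rate $v$. For $r=R$ the gap in (2.7) exceeds $x^2w$. If $V\le v-2\delta$, Lemma 2.3 typically gives
$$Z_F(w)\le w-\gamma_R(v-\delta)\le-\gamma_R(V)=Z(0).$$
If $V\ge v+2\delta$, then typically on $\Gamma$,
$$Z(w)\le x^2w-\gamma_R(v+2\delta)\le-\gamma_R(v+\delta)\le Z_F(0).$$
Both conclusions follow from (2.6). ∎

**Lemma 2.6.** *Assume (2.9). Let $G\subset\Gamma\cap\{V\ge v+2\delta\}$ be an event determined by $V$ and $\Gamma$, and let $L$ count the losses at station $k+K+1$. Then*
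$$\mathsf E[L(J);G]\ge\mathsf P(G)\,\ell(v-3\delta)(w-3h)-nN^{-1-c}.$$

**Proof.** Let $A'$ be $B_v$ with the points of $(B_v\setminus A_k)\cap W$ removed. Take a new independent Poisson stream $F$ of rate $v-3\delta$, entering after station $k$. Let $L'$ be its virtual losses at station $k+K+1$. By Lemmas 2.5 and 2.4, typically on $G$,
$$\Phi_KF\subset\Phi_KA'\subset\Phi_KB_v\quad\text{on }W.$$
Assume also the conclusions of Lemma 2.2(b) for $F$ and $B_v$.

Suppose $L'(J)>0$. By Lemma 2.1(a), queue number $K+1$ of the unlimited line fed by $B_v$ reaches $n$. Hence none of its first $K$ queues does so during $[0,w]$, and the same holds for $A'\subset B_v$. Since $A'\subset A_k$ on $W$, Lemma 2.1(a) gives $\Phi_KA'\subset A_{k+K}$ on $(h,w]$. One more application gives $L'\subset L$ on $J$.

Thus $L(J)\ge L'(J)$ typically on $G$. As $L'$ is independent of $G$, the result follows from Lemma 2.2(a) and (2.2). ∎

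The last lemma is a non-asymptotic consequence of (1.1).

**Lemma 2.7.** *Let the renewal input feed one station of capacity $2m$ whose clock has rate $v\ge\rho$. Then the loss probability is at most*
$$\frac b{2m}\exp\Big\{-\frac{2m\rho(v-\rho)}{bv^2}\Big\}.$$

**Proof.** Let $\nu$ be the number of clock points in an interarrival time, with generating function $\varphi$. Then $\mathsf E\nu=v/\rho$ and $\mathsf E\nu(\nu-1)=bv^2/\rho^2$. By (1.1), $\pi_0=1$ and $\pi_j=\sum_{i\le j}\mathsf P(\nu=i)\pi_{j+1-i}$. So $1/\pi_m$ is the probability that a walk with steps $1-\nu$, started at 0, reaches $m$ while staying positive. It is nonincreasing in $v$.

For $v=\rho$, the function $\chi(z)=(1-\varphi(z))/(1-z)$ generates a distribution with mean $b/2$, and
$$\sum_j\pi_jz^j=1+\frac z{(1-z)(1-\chi(z))}.$$
Thus $\pi_m$ is the renewal function of this distribution at $m-1$. Wald's identity gives $\pi_m\ge2m/b$.

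For $v>\rho$ we have $1/\pi_{2m}\le\zeta^m/\pi_m$, where $\zeta=\varphi(\zeta)<1$ is the probability that the walk ever rises by one. The second-order Taylor bound for $\varphi$ at 1 gives $1-\zeta\ge2(\mathsf E\nu-1)/\mathsf E\nu(\nu-1)$, and the lemma follows. ∎

## 3. The main results on the end-to-end loss probability

**Theorem 3.1.** *Let $n,N\to\infty$ with $\log N=O(n)$. The interarrival distribution may vary with $n$ and $N$, provided $b$ is bounded and $\rho$ is bounded away from zero. Then, with $\sigma$ given by (1.3),*
$$\theta_N=(\rho^{-n}+\sigma^{-n})^{-1/n}+o(1/n),\qquad p_{n,N}=1-\big[1+(\rho/\sigma)^n\big]^{-1/n}+o(1/n).\tag{3.1}$$

**Proof.** Put $f(v)=(v^{-n}+\sigma^{-n})^{-1/n}$. Then $0\le f'\le1$ and
$$0\le\min(v,\sigma)-f(v)\le\frac1{n(1+n|v-\sigma|)}.\tag{3.2}$$
Passing to subsequences, we may assume that $n(\rho-\sigma)$ has a limit in $[-\infty,\infty]$.

*Part 1. The upper bound for $\theta_N$.* We first show that if $k$ satisfies (2.9), $|u-\sigma|\le\sqrt x/(2n)$ and $\theta_k\ge u$, then
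$$\theta_{k+K}-\theta_{k+K+1}\ge(1-o(1))\,\ell(u).\tag{3.3}$$

Let $v_i=\sigma+i\delta$ for $|i|\le I=\lfloor x^{3/2}\rfloor$. Divide $\Gamma$ into the events
$$G_*=\Gamma\cap\{V<v_{-I}+2\delta\},\qquad G_I=\Gamma\cap\{V\ge v_I+2\delta\},$$
$$G_i=\Gamma\cap\{v_i+2\delta\le V<v_i+3\delta\},\quad -I\le i<I.$$
Let $U$ equal $v_i$ on $G_i$ for $i<I$, $v_{-I}$ on $G_*$, and 1 on $G_I\cup\Gamma^c$.

By Lemma 2.5, typically $A_k\subset B_{U+5\delta}$ on $W$ when $U<1$. In all cases $A_k\subset S_k$. For each of these $O(I)$ Poisson streams, the count in $W$ divided by $w$ differs from the rate by at most $w^{-1/2}$ in mean. Since $1-U=O(x/n)$,
$$u\le\theta_k\le\mathsf EU+5\delta+O(Iw^{-1/2})+O\big(x/(nN)\big)=\mathsf EU+o(1/n).$$
Hence the variable $Y=(1+n(U-u)/u)^+$ satisfies $\mathsf EY\ge1-o(1)$.

On $G_i$ we have $(v_i/u)^n\ge Y$. For $i<I$ this follows from convexity. For $i=I$ it holds because the left side is at least $e^{c\sqrt x}$, while $Y=O(x)$. Moreover $Y=0$ on $G_*$, and $\mathsf E[Y;\Gamma^c]=O(1/x)$. By (2.1), $\ell(v_i-3\delta)\sim\ell(u)(v_i/u)^n$. Summing the bound of Lemma 2.6 over the events $G_i$ proves (3.3).

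If $n(\rho-\sigma)\to-\infty$, then $\theta_N\le\rho=f(\rho)+o(1/n)$ by (3.2). In the other cases, suppose that $\theta_N\ge f(\rho)+\varepsilon/n$ along a subsequence, for some $\varepsilon>0$. Then $\theta_N\ge\sigma-O(1/n)$, and
$$\sum_{R<k\le N}(\theta_{k-R}-\theta_k)\le R(1-\theta_N)=O(Rx/n).$$
So (2.9) fails for only $o(N)$ indices $k\le N$.

Put $u_+=\sigma+\sqrt x/(2n)$. For the remaining indices $k<N-K$, apply (3.3) with $u=\min(\theta_{k+K},u_+)$. Since $\ell$ is increasing, summation gives
$$(1-o(1))N\le\int_{\theta_N}^{\theta_1}\frac{du}{\ell(\min(u,u_+))}.$$
The part of the integral above $u_+$ is $O(xNe^{-c\sqrt x})=o(N)$. By (2.1) and $\theta_1\le\rho$, the rest is at most $(1+o(1))N[(\sigma/\theta_N)^n-(\sigma/\rho)^n]$. Therefore
$$(\sigma/\theta_N)^n\ge1+(\sigma/\rho)^n-o(1)=(\sigma/f(\rho))^n-o(1).$$
This contradicts $\theta_N\ge f(\rho)+\varepsilon/n$. Hence $\theta_N\le f(\rho)+o(1/n)$.

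*Part 2. The lower bound for Poisson input of rate $\rho=\sigma+O(1/n)$.* Denote the input by $A_0$ and put $\bar\ell=\ell(\rho)$, which has order $1/(nN)$. No station loses at a rate above $\bar\ell$, so (2.9) holds for all $k>R$. Define
$$u_0=\rho,\qquad u_{j+1}=u_j-M\ell(u_j),\qquad j<j_*=\lceil N/M\rceil.$$
By (2.1), each step increases $(\sigma/u_j)^n$ by $(1+o(1))M/N$. Thus $u_j=\sigma+O(1/n)$ throughout, and $u_{j_*}=f(\rho)+o(1/n)$.

Extend the line to $j_*M$ stations and cut it into blocks of $M$ stations. Fix $\xi\in[0,\delta\sqrt x]$, and thin $A_0$ independently to a stream $C_0$ of rate $u_0-\xi$. Given $C_j$, thin it independently to rate $u_{j+1}-\xi$ and pass it through unlimited stations with the clocks of the next block. Call the result $C_{j+1}$. All these streams are Poisson. With $d_j=|C_j\setminus A_{jM}|$ we have
$$\theta_N\ge u_{j_*}-\xi-d_{j_*}.$$

Here $d_0=0$, and $d_{j+1}\le d_j+M\bar\ell$ by (2.3). For $jM>R$ we shall prove that, uniformly in $j$ and $\xi$,
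$$d_{j+1}-d_j\le M\bar\ell\,\big[2\mathsf P(|V_j-u_j+\xi|<6\delta)+o(1)\big],\tag{3.4}$$
where $V_j$ is the local rate of $A_{jM}$ from Lemma 2.5. Since $V_j$ does not depend on $\xi$, the average of this probability over $\xi$ is at most $12/\sqrt x$. So for some $\xi$ we obtain $d_{j_*}=o(N\bar\ell)=o(1/n)$, and hence $\theta_N\ge f(\rho)-o(1/n)$.

To prove (3.4), number the stations of the block from 1 to $M$. Write $\Phi=\Phi_M$, $A=A_{jM}$, $V=V_j$, $C=C_j$ and $u=u_j-\xi$. Let $C'$ be the thinned $C$. Then
$$|C\setminus C'|=M\ell(u_j)\ge M\ell(u),\qquad |C\setminus C'|=o(\delta).$$
The stream $A$ is contained in $\bar A=\Phi_{jM}A_0$, which is Poisson of rate $\rho$. Thus all lines fed by $A$ in this block are typically drained.

Let $A^{(i)}$ be the true output of station $i$ of the block. Put $r=M-K$, and let $L$ count the losses at stations $1,\dots,r$. Let $\tilde A$ be the output of the block when its last $K$ stations are made unlimited. Set
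$$X=\Phi C\setminus\Phi C',\qquad Y=\Phi A\setminus\tilde A.$$
We have
$$\Phi C'\setminus\tilde A=(\Phi C'\setminus\Phi A)\cup(\Phi C'\cap Y),\qquad |\Phi C'\setminus\Phi A|=|\Phi C\setminus\Phi A|-|X\setminus\Phi A|.$$
Together with (2.3) and $|\tilde A\setminus A^{(M)}|\le K\bar\ell$, this gives
$$d_{j+1}-d_j\le|\Phi C'\cap Y|-|X\setminus\Phi A|+K\bar\ell.\tag{3.5}$$

We estimate both rates by counting points in $J$. By Lemma 2.1(b), typically
$$X(J)\ge(C\setminus C')(3h,w-h],\qquad Y(J)\le L(2h,w].$$
Rare events may be ignored by (2.2). Indeed, $(C\setminus C')(W)$ is Poisson with mean at most $n$, and virtual losses are controlled by Lemma 2.2(a). Also, $Y(J)$ never exceeds $L(W)$ plus the content at time 0 of the unlimited line fed by $\bar A$.

We distinguish the events
$$G_-=\Gamma\cap\{V\le u-6\delta\},\qquad G_+=\Gamma\cap\{V\ge u+6\delta\},\qquad G_0=(G_-\cup G_+)^c.$$

On $G_-$, Lemmas 2.5 and 2.1(a) typically give
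$$A^{(i)}\subset\Phi_iA\subset\Phi_iB_{u-4\delta}\quad\text{on }(h,w],\qquad i\le M.$$
By Lemma 2.4, $\Phi A\subset\Phi C'$ there, so $X$ and $\Phi A$ have no common point in $J$. The thinning is independent of $C$ and $G_-$, and $C(3h,w-h]/(uw)\to1$ in mean. Hence
$$|X\setminus\Phi A|\ge M\ell(u)\mathsf P(G_-)-o(M\bar\ell).\tag{3.6}$$

Next take a new independent Poisson stream $F$ of rate $u$. By Lemma 2.4, typically on $G_-$ we have $A^{(i)}\subset\Phi_iF$ on $(h,w]$ for $K\le i\le M$. So on $(2h,w]$ the losses after station $K$ are contained in the virtual losses of $F$, which are independent of $G_-$. The first $K$ stations lose at total rate at most $K\bar\ell=o(M\bar\ell)$. Therefore
$$\mathsf E[Y(J);G_-]\le wM\big[\ell(u)\mathsf P(G_-)+o(\bar\ell)\big].\tag{3.7}$$
The same argument, with $\bar A$ in place of $B_{u-4\delta}$ and with $F$ of rate $\rho+3\delta$, gives
$$\mathsf E[Y(J);G_0]\le wM\bar\ell\,\big[2\mathsf P(G_0)+o(1)\big].\tag{3.8}$$

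On $G_+$ put $B=B_{u+4\delta}$, and let $A'$ be $B$ without the points of $(B\setminus A)\cap W$. By Lemmas 2.5, 2.1 and 2.2(b), the following typically hold on $(h,w]$:

- $\Phi_rB\setminus\Phi_rA'$ has at most $n$ points;
- $\Phi_rA'\subset\Phi_rA$;
- $\Phi_rA\setminus A^{(r)}$ has at most $L(W)\le nx^2$ points.

So removing at most $n+nx^2$ points from the Poisson stream $\Phi_rB$ leaves a set which is contained in $A^{(r)}$ on $(h,w]$. This set is close to $\Phi_rB$. Compare it with $\Phi_rC'$ over the last $K$ stations by Lemma 2.4, and with $A^{(r)}$ by Lemma 2.1(a). We obtain $\Phi C'\subset\tilde A$ on $(2h,w]$. Thus, typically on $G_+$, the set $\Phi C'\cap Y$ has no point in $J$.

Substituting this fact and (3.6)–(3.8) into (3.5), we see that the terms with $\mathsf P(G_-)$ cancel. This proves (3.4).

*Part 3. The lower bound for renewal input.* Let $A$ be the renewal input, and suppose that $\rho\le v$ for some $v=\sigma+O(1/n)$. We prove that
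$$\rho-\theta_N\le v-f(v)+o(1/n).\tag{3.9}$$

Feed $A$ into an auxiliary station of capacity $2m$, with an independent Poisson clock $B$. Let $A^*$ consist of the admitted arrivals and the unused points of $B$. Then $|A\setminus A^*|$ is bounded by Lemma 2.7. Up to an additive constant, $A^*(t)-B(t)$ is the content of the auxiliary station, so it lies in $[0,2m]$. By (2.5), the same bounds hold for $\Phi_iA^*(t)-\Phi_iB(t)$. We use this construction twice.

First take $m=\lfloor n/4\rfloor$ and $|B|=\sigma+\sqrt x/n$. Then $|A\setminus A^*|=o(1/n)$. Feed $\Phi_iA^*$ into a station of capacity $n$ with clock $S=S_{i+1}$. In a busy period with losses, let $I$ run from its start to its last loss. The number of these losses is
$$\Phi_iA^*(I)-S(I)-n\le\Phi_iB(I)-S(I)-(n-2m).$$
The right side is at most the number of losses in $I$ of a station of capacity $n-2m\ge n/2$ fed by $\Phi_iB$. By (1.2) and (2.1), that station loses at rate at most $N^{-1/2+o(1)}/n$. The ordering and (2.3) now show that the first $K$ stations of the original line lose at total rate $o(1/n)$.

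Next take $m=\lceil nx\rceil$ and $|B|=v$. Again $|A\setminus A^*|=o(1/n)$, and $A^*$ is close to $B$. Let $F$ be an independent Poisson stream of rate $v+3\delta$. By Lemma 2.4, typically $\Phi_KA^*\subset\Phi_KF$ on $W$. In all cases,
$$(\Phi_KA^*\setminus\Phi_KF)(W)\le S_K(W)-\Phi_KF(W),$$
and every fixed $L^p$ norm of the right side is at most $nN^{o(1)}$. By (2.2) and (2.3), $|A_K\setminus\Phi_KF|=o(1/n)$. Now apply (2.3) to the remaining stations, and Part 2 to the Poisson input $\Phi_KF$. This gives (3.9).

It remains to consider the three possible limits of $n(\rho-\sigma)$.

- If the limit is finite, take $v=\rho$ in (3.9).
- If it is $-\infty$, take $v=\sigma-a/n$, use (3.2), and let $a\to\infty$.
- If it is $+\infty$, thin the input independently to rate $\sigma+a/n$. This does not increase $\theta_N$, and the thinned input is renewal with $b$ replaced by a number at most $\max(b,2)$. Apply the finite case and (3.2), and let $a\to\infty$.

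In each case $\theta_N\ge f(\rho)-o(1/n)$. Together with Part 1, this proves (3.1). ∎

At critical load the formula becomes explicit.

**Theorem 3.2.** *Let $\rho=1$, let $b$ be bounded, and let $n,N\to\infty$. If $\log N=o(n)$, then $p_{n,N}\sim(\log N)/n$. If $\log N=o(\sqrt n)$, then*
$$p_{n,N}=\frac{\log N+\log\log N+o(1)}n.\tag{3.10}$$

**Proof.** By (3.1) and (3.2), $np_{n,N}=x+o(1)$. Equation (1.3) gives $x+O(x^2/n)=\log N+\log x$. Both assertions follow. ∎

The remainder in (3.1) is small enough to resolve a single buffer place.

**Theorem 3.3.** *Fix an interarrival distribution with $b<\infty$, and a target $\varepsilon$ with $\max(0,1-1/\rho)<\varepsilon<1$. Put $t=\rho(1-\varepsilon)$ and $a=\log(1/t)$. As $N\to\infty$, the least $n$ with $p_{n,N}\le\varepsilon$ equals $\lceil n_N+o(1)\rceil$, where*
$$n_N=\frac1a\Big(\log N+\log\log N+\log\frac{1-t}a\Big).$$

**Proof.** The target is met exactly when $\theta_N\ge t$. By the ordering, $\theta_N$ is nondecreasing in $n$. So it suffices to consider $n=n_N+s$ with $s$ bounded and bounded away from zero.

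For such $n$ we have $Nn(1-t)t^n=t^s+o(1)$. Hence (1.3) gives $\sigma=t+ats/n+o(1/n)$. Since $t<\rho$, relations (3.1) and (3.2) give $\theta_N=\sigma+o(1/n)$. Thus $\theta_N-t$ has the sign of $s$ for large $N$. ∎

When the limits are taken in succession, exponential service is not needed.

**Theorem 3.4.** *Let the interarrival times have mean 1 and variance $c_a^2$. Let the service times at all stations be independent, with a common continuous distribution of mean 1 and variance $c_s^2$. Assume that both third moments are finite. Define $p_{n,N}$ as either the upper or the lower long-run expected loss rate of the initially empty line. Then $\lim_{n\to\infty}np_{n,N}$ exists for every $N$, and as $N\to\infty$,*
$$\lim_{n\to\infty}np_{n,N}=c_s^2(\log N+\log\log N)+o(1).$$

**Proof.** Fix $N$ and $T$. Start the line so that the vector of queue lengths divided by $n$ converges in law to some $q\in[0,1]^N$, and the residual interarrival and service times $R_0,\dots,R_N$ have bounded means.

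Let $S_0$ count arrivals, and let $S_k(t)$ now count the completions at station $k$ in $t$ units of work. Let $I_k$ be the idle time, with $I_0=0$, and let $L_k$ count the losses. With $X_k(t)=S_k(t-I_k(t))-(t-I_k(t))$ we have
$$Q_k=Q_k(0)+(X_{k-1}-X_k-I_{k-1})+I_k-L_k .$$
Thus $I_k$ and $L_k$ are the regulators of the two-sided reflection on $[0,n]$. These regulators are continuous under uniform convergence on bounded intervals [16, Section 14.8].

Scale time by $n^2$ and space by $n$. By the renewal functional central limit theorem, the scaled $X_k$ are tight with continuous limits. By induction on $k$, so are the scaled regulators. Hence the time changes tend to the identity, and the scaled $X_k$ converge to independent Brownian motions with variances $c_a^2,c_s^2,\dots,c_s^2$, independent of $q$. So $n^{-1}\sum_kL_k(n^2T)$ converges in law to the sum $\Lambda(q,T)$ of the upper regulators of this Brownian line.

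We check that the means converge too. As in Part 3 above, the losses in a busy period of station $k$ are at most
$$(|\Delta X_{k-1}|-n/2)^++(|\Delta X_k|-n/2)^+,$$
where the increments for different busy periods are taken over disjoint intervals. Therefore
$$L_k(n^2T)\le\sum_{i=k-1}^k\big(R_i+1+O(n^{-3/2})\,\Omega_i^{5/2}\big).$$
Here $\Omega_i$ is the $5/2$-variation norm of the centered partial sums of the successive full intervals of $S_i$. The sums are stopped at the first index $\tau$ at which the uncentered sum exceeds $n^2T$.

By Lépingle's inequality [9] and Doob's inequality, $\|\Omega_i\|_3$ is at most a constant times the $L^3$ norm of the stopped sum. The third absolute moment of that sum is $O(\mathsf E\tau^{3/2})=O(n^3)$ [7]. So $L_k(n^2T)/n$ is uniformly integrable.

Now consider an auxiliary line with exponential service. Give it gamma or constant interarrival times with mean 1 and variance $c_a^2/c_s^2$, and call its loss probability $p^\circ_{n,N}$. Its Brownian limit at time $c_s^2T$ has the law of $\Lambda(q,T)$. By the ordering and conservation of customers, a change of its initial contents changes its total losses by at most $nN$. Hence, for every fixed $q$,
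$$|\mathsf E\Lambda(q,T)-c_s^2T\,np^\circ_{n,N}|\le N+o(1).$$
Since $T$ is arbitrary, $\kappa_N=\lim_nnp^\circ_{n,N}$ exists, and $|\mathsf E\Lambda(q,T)-c_s^2T\kappa_N|\le N$ for all $q$.

Finally, observe the original line from a time chosen uniformly in $(0,s_n)$. By Wald's identity the residual times have bounded means. Choose $s_n$ large, along a sequence realizing the upper or lower limit, so that the expected number of losses in the next $n^2T$ time units is $n^2Tp_{n,N}+o(n)$. Passing to subsequences on which the scaled contents converge, we obtain
$$\limsup_n|np_{n,N}-c_s^2\kappa_N|\le N/T.$$
Thus $np_{n,N}\to c_s^2\kappa_N$. Theorem 3.2, with $n$ growing fast enough with $N$, gives $\kappa_N=\log N+\log\log N+o(1)$. ∎

## 4. Discussion

For one station at critical load, [1] and [5] give $np_{n,1}\to b/2$, a constant that depends on the input. Adding one such term for each station would suggest a loss of order $N/n$. Theorem 3.2 shows that the true order is $(\log N)/n$, and that the input distribution does not enter (3.10) even in the constant term. Theorem 3.1 also covers the transition window $\rho=\sigma+O(1/n)$. For a long line this window takes the place of the window $\rho=1+O(1/n)$ studied in [1] and [17].

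To our knowledge Theorems 3.1–3.4 are new. The works [6] and [12] concern buffers of fixed size, where the throughput of a long line vanishes. The convergence theorem of [13] concerns lines without losses. By (2.1), near $\sigma$ the equation $du/dk=-\ell(u)$ increases $(\sigma/u)^n$ by $1+o(1)$ over $N$ stations. So (3.1) is the value predicted by the Poisson approximation of Section 1, and it confirms that prediction to within $o(1/n)$.

Some of the tools are borrowed. Comparison (2.6), and its use for local stationarity, come from last-passage percolation; see Cator and Pimentel [4] and Balázs, Busani and Seppäläinen [3]. Counting discrepancies against an equilibrium process, as in Part 2, follows the idea of [13] and of Rezakhanlou [14]. The additional work here is to carry these comparisons down to the exponentially small scale of the loss rate, which is done in Lemmas 2.2 and 2.6 and in (3.4).

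For $n\to\infty$, the condition $\log N=O(n)$ excludes only lines whose throughput vanishes. Indeed, if $(\log N)/n\to\infty$, then $\theta_N\to0$ by Theorem 3.1 and monotonicity in $N$. We have not treated the rate of this decay, nor the joint limit in $n$ and $N$ for non-exponential service.
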